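\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\intercal}
\newcommand{\Net}{\mathcal N}

\begin{document}

\title{Gaussian Sparse Recovery Is Computationally Universal:\\
Fixed Time Does Not Give a Fixed Number of Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous-time algorithms such as CAPPA are designed to reach the exact solution of an $\ell_1$-regularized least-squares problem in a time fixed in advance. Whether a discretization can keep this property was left open. This paper finds an obstruction in the optimization problem itself. Take a Gaussian matrix with $N$ columns and the usual number of rows for sparsity $s$. Take any ReLU network with at most $s^{1/3}/\mathrm{polylog}\,N$ neurons and polynomially bounded weights and activations. We prove that, with high probability, the minimizer is $s$-sparse on an affine family of measurements and evaluates the network there, up to a small perturbation of its biases. The matrix is not altered. There are two consequences: (a) on instances that CAPPA solves in constant time, every exact scheme built from real arithmetic, comparisons and arbitrary step-size rules needs $s^{\Omega(1)}$ parallel iterations of polynomial size; (b) solving the problem to high precision is P-hard under non-uniform reductions, for typical Gaussian matrices. The first consequence uses no complexity assumption.
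\end{abstract}

\section{Introduction}
Sparse Recovery (SR) is the task of estimating a vector with at most $s$ nonzero entries from a noisy measurement $y\approx\Phi x$, where $\Phi\in\R^{M\times N}$. Its standard convex formulation is
\begin{equation}\label{eq:P}
x^*(y)\in\arg\min_{x\in\R^N}\ \tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1. \tag{P}
\end{equation}
A Gaussian $\Phi$ with enough rows has the restricted isometry property (RIP). This is usually regarded as the easiest setting for \eqref{eq:P}.

The Locally Competitive Algorithm \cite{rozell} solves \eqref{eq:P} by a differential equation suited to analog hardware. Garg and Baranwal \cite{cappa} proposed CAPPA, a rescaled proximal flow meant to reach $x^*$ exactly within a fixed time. Related flows are studied in \cite{mvip,ozaslan}. Wu \emph{et al.} \cite{wu} recently gave a Newton-type flow with a data-independent settling time, for full column rank or with an added quadratic penalty. The paper \cite{cappa} ends by asking for a general discretization that turns a fixed settling time into a fixed number of iterations, in particular for CAPPA. Consistent discretizations are known for homogeneous systems \cite{polyakov}. For strongly monotone problems, \cite{mvip} studies the convergence of the Euler method to a neighborhood of the solution.

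The lower bounds that we know of concern special architectures or special matrices. Linear convergence is optimal for one family of unrolled thresholding networks \cite{alista}, but input-dependent parameters can make such networks superlinear \cite{hyperlista}. A ReLU network with one hidden layer cannot recover sparse vectors \cite{bhk}. The solution path of \eqref{eq:P} has exponentially many pieces for specially built, ill-conditioned matrices \cite{mairal}. None of these results limits a Newton-type method, or a general nonlinear discretization, on a typical measurement matrix.

In this paper, we show that a typical matrix already contains arbitrary computations, which the measurement alone selects. Lemma~\ref{lem:local} reduces \eqref{eq:P}, near a suitable measurement, to a complementarity problem. Its matrix is a Schur complement that depends on which columns the measurement keeps active. Lemma~\ref{lem:cappa} shows that CAPPA solves all such instances in constant time. Theorem~\ref{thm:steer} shows that the choice of active columns steers the Schur complement to a prescribed value with exponential precision. Our main result, Theorem~\ref{thm:univ}, uses this to simulate ReLU networks. Theorem~\ref{thm:lower} then gives a negative answer to the question of \cite{cappa}: the number of iterations cannot be bounded in terms of the settling time, the gains and the RIP constant, even up to a polylogarithmic factor in the dimension. Theorem~\ref{thm:P} gives the digital counterpart.

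Several ideas are borrowed. Finding a prescribed network inside a random one is the theme of the strong lottery ticket theorems \cite{malach,pensia}, and \cite{pensia} uses random subset sums \cite{lueker}. There, weights are pruned and their effects add. Here the matrix is left intact and its columns interact nonlinearly, so we use the spread lemma \cite{alwz,fknp} instead. Making a feedforward network symmetric by geometric scaling goes back to \cite{xie}. Tent maps were used for depth lower bounds in \cite{telgarsky}. Counting sign patterns on a low-dimensional family of inputs follows \cite{gj,mulmuley}. P-hardness of linear programming with worst-case matrices is due to \cite{dlr}.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $[n]=\{1,\dots,n\}$, and $(\cdot)_+$ for the entrywise positive part. The columns of $\Phi$ are $\phi_j$. For $S\subseteq[N]$, $\Phi_S$ is the column submatrix, $P_S$ is the orthogonal projector onto its range, and $\mathbf 1_S$ is the indicator vector of $S$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

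By rescaling $y$ we take $\lambda=1$. Then $x$ solves \eqref{eq:P} if and only if
\begin{equation}\label{eq:kkt}
\Phi\tr(y-\Phi x)\in\partial\|x\|_1 .
\end{equation}

\subsection{Fixed-time flows and discrete-time schemes}
Let $F(x)=\Phi\tr(\Phi x-y)$, and let $z(x)$ be the soft thresholding of $x-\eta F(x)$ at level $\eta$. CAPPA is the system
\begin{equation}\label{eq:cappa}
\dot x=-\big(\kappa_1\|x-z(x)\|^{\alpha_1-1}+\kappa_2\|x-z(x)\|^{\alpha_2-1}\big)(x-z(x)),
\end{equation}
with $\dot x=0$ when $x=z(x)$. We fix $\kappa_1,\kappa_2>0$, $0<\alpha_1<1<\alpha_2$ and $0<\eta\le1$, and put
\[
t_*=\frac{3}{\kappa_1\eta(1-\alpha_1)}.
\]

\begin{Definition}\label{def:scheme}
Let $K,D\ge1$, $w\ge N$ and $R\ge0$. A \emph{$(K,w,D,R)$-scheme} is a rooted tree of depth at most $K$. Each internal node carries at most $w$ real polynomials of degree at most $D$ in $(y,\tau)\in\R^M\times\R^R$. Their signs, in $\{-1,0,1\}$, select a child. Each leaf carries $N$ quotients of such polynomials, which form the output $\hat x(y,\tau)$.

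The scheme is \emph{$\varepsilon$-accurate} on a set $\mathcal Y$ if, for every $y\in\mathcal Y$, there is some $\tau$ for which the output is defined and $\|\hat x(y,\tau)-x^*(y)\|\le\varepsilon$.
\end{Definition}

The tree may depend on $\Phi$ in any way, so training, preconditioning and the choice of initial point are free. The \emph{free gains} $\tau$ may be arbitrary functions of $y$. For example, the Euler method for \eqref{eq:cappa}, under any step-size rule, has the form $x_{k+1}=x_k-\tau_k(x_k-z(x_k))$. The map $z$ is affine once $2N$ signs are known. Hence $K$ Euler steps form a $(K,2N,K+1,K)$-scheme.

\subsection{Important results}
We use two known combinatorial results.

\begin{Lemma}[\cite{warren,gj}]\label{lem:warren}
Any $w$ real polynomials of degree at most $D$ in $\nu\ge1$ variables realize at most $(8eDw)^\nu$ sign vectors in $\{-1,0,1\}^w$.
\end{Lemma}

\begin{Lemma}[Spread lemma, \cite{fknp}]\label{lem:spread}
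There is a constant $C_{\rm sp}$ with the following property. Let $\mathcal F$ be a nonempty family of $m$-element subsets of a finite set $X$, with $m\ge2$. Suppose that each $k$-element subset of $X$ lies in at most $\rho^k|\mathcal F|$ members of $\mathcal F$, for every $k\ge1$. Keep each element of $X$ independently with a common probability that is at least $C_{\rm sp}\rho\log m$. Then the kept set contains a member of $\mathcal F$ with probability at least $1/2$.
\end{Lemma}

\subsection{Restricted isometry property}
As usual, $\delta_{2s}$ is the least $\delta$ such that $(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$ for all $2s$-sparse $v$. A \emph{Gaussian matrix} has independent normal entries of mean $0$ and variance $1/M$. For such matrices we always assume the first relation below, and define $Q$ by the second:
\begin{equation}\label{eq:regime}
C_0\,s\log(eN/s)\le M\le N,\qquad Q=\frac{(s^2/M)^{1/3}}{\log^2N}.
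\end{equation}
Here $1\le s\le N$. If $C_0$ is large, then $\delta_{2s}\le1/3$ with probability at least $1-1/N$ \cite[Thm.~9.27]{fr}. When $M=O(s\log N)$, we have $Q=\Omega(s^{1/3}/\log^{7/3}N)$.

The following dual certificate is standard.

\begin{Lemma}\label{lem:cert}
If $\delta_{2s}\le1/3$ and $|S|\le s$, there is $r\in\R^M$ with $\|r\|\le2\sqrt s$, $\phi_j\tr r=1$ for $j\in S$, and $|\phi_j\tr r|\le1/2$ for $j\notin S$.
\end{Lemma}
\begin{proof}
By \cite[Thm.~6.13]{fr}, $\|v_S\|\le\frac1{2\sqrt s}\|v_{S^c}\|_1+2\|\Phi v\|$ for all $v$. Hence $\mathbf 1_S\tr v\le\frac12\|v_{S^c}\|_1+2\sqrt s\|\Phi v\|$. The right side is the support function of the compact convex set
\[
\{g+\Phi\tr r:\ g_S=0,\ \|g\|_\infty\le\tfrac12,\ \|r\|\le2\sqrt s\}.
\]
Therefore this set contains $\mathbf 1_S$.
\end{proof}

\section{Universality of Sparse Recovery}
\subsection{Local form of the problem}
In this subsection, $\Phi$ is any matrix with $\delta_{2s}\le1/3$. Let $T\subseteq[N]\setminus[n]$, and suppose that $S=[n]\cup T$ has at most $s$ elements. Take $r$ from Lemma~\ref{lem:cert}. For $b\in\R^n$, let $q(b)$ be the vector in the range of $\Phi_S$ with $\Phi_{[n]}\tr q(b)=b$ and $\Phi_T\tr q(b)=0$. It is linear in $b$, and $\|q(b)\|\le\sqrt{3/2}\,\|b\|$. Define
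\begin{equation}\label{eq:y}
\bar x=\mathbf 1_T,\qquad y_b=\Phi\bar x+r+q(b),\qquad H=\Phi_{[n]}\tr(I-P_T)\Phi_{[n]}.
\end{equation}
At $b=0$, the coordinates in $T$ are active and those in $[n]$ are exactly at threshold.

\begin{Lemma}\label{lem:local}
Let $\|b\|\le1/12$, and let $v\in\R^n$ satisfy
\begin{equation}\label{eq:lcp}
v\ge0,\qquad Hv-b\ge0,\qquad v\tr(Hv-b)=0.
\end{equation}
\begin{itemize}
\item[(i)] For $y=y_b$, \eqref{eq:P} has a solution $x^*$ with $x^*_{[n]}=v$, $\|x^*-\bar x\|\le1/8$, and $|F_j(x^*)|\le3/4$ for $j\notin S$.
\item[(ii)] If $\|y'-y_b\|\le1/8$, then the solution for $y'$ is unique and supported on $S$, and $\|x^*(y')-x^*\|\le2\|y'-y_b\|$.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Let $\Delta$ be the vector supported on $S$ with $\Delta_{[n]}=v$ and $\Phi\Delta=(I-P_T)\Phi_{[n]}v$. Then $\|\Phi\Delta\|^2=v\tr Hv=v\tr b\le\|\Delta\|\|b\|$. By the RIP,
\[
\|\Delta\|\le\tfrac32\|b\|\le\tfrac18,\qquad \|\Phi\Delta\|\le\sqrt{3/2}\,\|b\|.
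\]
Put $x^*=\bar x+\Delta$ and $g=\Phi\tr(y_b-\Phi x^*)=\Phi\tr r+\Phi\tr(q(b)-\Phi\Delta)$. Since $\|\phi_j\|\le\sqrt{4/3}$, each entry of the last term has magnitude at most $3\|b\|\le1/4$.

On $T$, we have $g_j=1$ and $x_j^*>0$. On $[n]$, we have $g_j=1-(Hv-b)_j\in[3/4,1]$, with $g_j=1$ if $v_j>0$. Off $S$, we have $|g_j|\le3/4$. Thus \eqref{eq:kkt} holds, and $F(x^*)=-g$.

(ii) Let $x'$ be any solution for $y'$, and put $f=\Phi(x'-x^*)$. Monotonicity of the subdifferential in \eqref{eq:kkt} gives $\langle y'-y_b-f,f\rangle\ge0$. Hence
\[
\|f\|^2+\|y'-y_b-f\|^2\le\|y'-y_b\|^2.
\]
The residual therefore moves by at most $1/8$, so $|\phi_j\tr(y'-\Phi x')|<1$ off $S$. Thus $x'$ is supported on $S$, where the objective is strictly convex. Finally, $\|x'-x^*\|\le\sqrt{3/2}\,\|f\|$.
\end{proof}

These instances are easy in continuous time. The proof is a local version of the Lyapunov argument of \cite{cappa}.

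\begin{Lemma}\label{lem:cappa}
In the setting of Lemma~\ref{lem:local}, with $y=y_b$, every solution of \eqref{eq:cappa} with $x(0)=\bar x$ satisfies $x(t)=x^*$ for all $t\ge t_*$.
\end{Lemma}
\begin{proof}
Let $\varrho=\|x-x^*\|$, and let $\mathcal B$ be the set of $x$ supported on $S$ with $\varrho\le1/8$. On $\mathcal B$, for $j\notin S$, we have $|F_j(x)|\le\frac34+\frac43\cdot\frac18<1$. Hence $z_j=0$ on a neighborhood of $\mathcal B$. In that neighborhood $x_j^2$ cannot increase, so the trajectory remains supported on $S$.

Soft thresholding is nonexpansive and $z(x^*)=x^*$. It follows that
\[
\|z(x)-x^*\|\le\|I-\eta\Phi_S\tr\Phi_S\|\,\varrho\le(1-2\eta/3)\varrho .
\]
Thus $\langle x-x^*,x-z(x)\rangle\ge\frac{2\eta}3\varrho^2$ and $\|x-z(x)\|\le2\varrho$. This gives $\dot\varrho\le-\frac{\kappa_1\eta}3\varrho^{\alpha_1}$ whenever $\varrho>0$. So the trajectory stays in $\mathcal B$, and $\varrho$ vanishes by time $t_*$.
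\end{proof}

\begin{Remark}
We do not invoke \cite[Thm.~2]{cappa}, because its uniformity over all initial conditions fails when $M<N$. For $\eta\le2/\|\Phi\|^2$ the map $z$ is nonexpansive, so $\|x-z(x)\|$ does not increase along \eqref{eq:cappa}. On $x^*+\ker\Phi$ this norm is at most $2\eta\sqrt N$. Trajectories starting there have bounded speed and arbitrarily far to travel.
\end{Remark}

\subsection{Simulation of networks}
We first show that the choice of $T$ controls $H$ with exponential precision.

\begin{Theorem}\label{thm:steer}
Let $n\ge12$, $2m\le M$, $\mu=m/M$ and $0<\xi\le\mu/n$. Assume that
\begin{equation}\label{eq:m}
m\ge n^3\log M,\qquad m\ge n^2\log(n/\xi).
\end{equation}
Let $U\in\R^{M\times n}$ have orthonormal columns, and let $J^*$ be symmetric with $\|J^*-\mu(1-4/n)I\|\le\mu/n$. Draw $\lfloor C_1m\log m\rfloor$ independent standard Gaussian vectors in $\R^M$. With probability at least $1/4$, some $m$ of them span a subspace whose projector $P$ satisfies $\|U\tr PU-J^*\|<\xi$.
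\end{Theorem}

The proof is given in Appendix~\ref{app}.

\begin{Definition}
A \emph{network} with $n$ neurons and depth $L$ consists of levels $\ell:[n]\to[L]$ and weights $W\in\R^{n\times n}$, where $W_{ij}=0$ unless $\ell(j)<\ell(i)$. Its response $\Net(u)$ to $u\in\R^n$ is the unique solution of $h=(Wh+u)_+$. The vector $u$ holds both inputs and biases. It is \emph{$(B,\theta)$-admissible} if $\|u\|_\infty\le B$ and $\|\Net(u+\zeta)\|_\infty\le B$ whenever $\|\zeta\|_\infty\le\theta$.
\end{Definition}

We can now state the main result.

\begin{Theorem}\label{thm:univ}
There are constants $C_0,c_0$ for which the following holds. Let $\Phi$ be a Gaussian matrix satisfying \eqref{eq:regime}. Let $B\ge1$ and $0<\theta\le1$, and fix a network with $|W_{ij}|\le B$ and
\begin{equation}\label{eq:size}
12\le n\le c_0Q,\qquad n^2L\log(NB/\theta)\le c_0\,s/\log^2N .
\end{equation}
Put $a=\theta/(BN^3)$. With probability at least $1-3/N$, we have $\delta_{2s}\le1/3$, and there are an $s$-sparse $\bar x\in\{0,1\}^N$ and an affine map $u\mapsto y(u)$ such that, for every $(B,\theta)$-admissible $u$:
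\begin{itemize}
\item[(i)] $\|y(u)-\Phi\bar x\|\le3\sqrt s$, and the solution $x^*(y(u))$ is unique and $s$-sparse;
\item[(ii)] CAPPA, started at $\bar x$, reaches $x^*(y(u))$ by time $t_*$;
\item[(iii)] for a continuous function $\zeta(u)$ with $\|\zeta(u)\|_\infty\le\theta$,
\[
x_i^*(y(u))=a^{\ell(i)}\,\Net_i\big(u+\zeta(u)\big),\qquad i\in[n].
\]
\end{itemize}
\end{Theorem}

\begin{proof}
We take $c_0$ small. Then \eqref{eq:size} forces $N$ and $s/\log^2N$ to be large. Define
\[
A=\operatorname{diag}(a^{\ell(i)}),\qquad V=AWA^{-1},\qquad G=I-V-V\tr .
\]
The entries of $V+V\tr$ have magnitude at most $aB$, so $\|G-I\|\le nN^{-3}$.

\emph{Step 1: choosing $T$.} Put
\[
m=\lfloor s/\log^2N\rfloor,\quad \mu=m/M,\quad \omega=1-\mu(1-4/n),\quad \xi=a^{L+1}/4 .
\]
We have $n+m\le s$, $2m\le M$, $\omega\in[1/2,1]$ and $\xi\le\mu/n$. The first condition in \eqref{eq:size} gives
\begin{equation}\label{eq:room}
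n^3M\log N\le4c_0^3m^2 .
\end{equation}
Since $m\le M\le N$, this implies the first part of \eqref{eq:m}. The second part follows from \eqref{eq:size}, because $\log(n/\xi)\le8L\log(NB/\theta)$. Also, $\|G-I\|\le\mu/(4n)$.

Let $H_0=\Phi_{[n]}\tr\Phi_{[n]}$. With probability at least $1-1/N$, the singular values of $\Phi_{[n]}$ lie within $(\sqrt n+2\sqrt{\log N})/\sqrt M$ of $1$ \cite[Thm.~9.26]{fr}. In that case \eqref{eq:room} gives
\[
\|H_0-I\|\le9\sqrt{n\log N/M}\le\mu/(4n).
\]
Condition on such a $\Phi_{[n]}$, and set
\[
U=\Phi_{[n]}H_0^{-1/2},\qquad J^*=I-\omega H_0^{-1/2}GH_0^{-1/2}.
\]
The matrix $J^*-\mu(1-4/n)I$ equals $\omega H_0^{-1/2}(H_0-G)H_0^{-1/2}$, so its norm is at most $\mu/n$. Thus Theorem~\ref{thm:steer} applies.

The other $N-n$ columns are independent of $U$ and $J^*$. Since $N\ge C_0s$ and $m\log m\le s/\log N$, they contain at least $4\log N$ disjoint batches of size $\lfloor C_1m\log m\rfloor$ when $C_0$ is large. All batches fail with probability at most $(3/4)^{4\log N}\le1/N$.

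We intersect these events with the event $\delta_{2s}\le1/3$. With probability at least $1-3/N$, we obtain a set $T$ of size $m$ with $\|U\tr P_TU-J^*\|<\xi$. The matrix in \eqref{eq:y} is $H=H_0^{1/2}(I-U\tr P_TU)H_0^{1/2}$, and hence
\begin{equation}\label{eq:H}
H=\omega(G+\Xi),\qquad\|\Xi\|\le4\xi=a^{L+1}.
\end{equation}

\emph{Step 2: solving the complementarity problem.} Put $b=\omega Au$ and $y(u)=y_b$. For admissible $u$, we have $\|b\|\le a\sqrt nB\le1/12$. Condition \eqref{eq:lcp} is equivalent to $v=(v-(Hv-b)/\omega)_+$. With $v=Ah$ and \eqref{eq:H}, it becomes
\begin{equation}\label{eq:feedback}
h=(Wh+u+\Psi h)_+,\qquad\Psi=A^{-1}(V\tr-\Xi)A .
\end{equation}
The $(j,i)$ entry of $A^{-1}V\tr A$ is $a^{2(\ell(i)-\ell(j))}W_{ij}$, which has magnitude at most $a^2B$. The entries of $A^{-1}\Xi A$ have magnitude at most $a^{L+1}a^{1-L}=a^2$. Consequently, $\|h\|_\infty\le B$ implies $\|\Psi h\|_\infty\le2na^2B^2\le\theta$.

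By admissibility, the continuous map $\zeta\mapsto\Psi\Net(u+\zeta)$ sends $[-\theta,\theta]^n$ into itself. Brouwer's theorem gives a fixed point $\zeta$, and $h=\Net(u+\zeta)$ solves \eqref{eq:feedback}. Lemmas~\ref{lem:local} and~\ref{lem:cappa}, with $\|r+q(b)\|\le3\sqrt s$, now give (i), (ii) and the identity in (iii). Finally, $\zeta=\Psi A^{-1}x^*_{[n]}(y(u))$ is continuous in $u$ by Lemma~\ref{lem:local}(ii).
\end{proof}

Below we use $B=4$, $\theta=1/100$ and $L\le n$. For these values, the second condition in \eqref{eq:size} follows from the first, and $N^{-4}\le a<1/30$.

\section{Convergence Analysis of Discrete-Time Schemes}
\subsection{Real arithmetic}

\begin{Theorem}\label{thm:lower}
Let $\Phi$ be a Gaussian matrix satisfying \eqref{eq:regime}, and fix $R\ge0$ with $R+1\le c_0Q/13$. With probability at least $1-3/N$, there is an affine image $\mathcal Y$ of $[0,1]^{R+1}$ with the following properties. Its points satisfy (i) and (ii) of Theorem~\ref{thm:univ}, with a common $\bar x$. Every $(K,w,D,R)$-scheme that is $\varepsilon$-accurate on $\mathcal Y$, with $0\le\varepsilon<1$, satisfies
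\begin{equation}\label{eq:lower}
K\log(wD)\ \ge\ c\,\min\left\{\frac{\log(1/\varepsilon)}{\log N},\ \frac{Q}{R+1}\right\}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $p=R+1$, and let $k_*$ be the largest integer with $p(3k_*+1)\le c_0Q$. Then $k_*\ge4$ and $k_*\ge c_0Q/(4p)$. Consider the chain that starts with $g_0=(\chi)_+$ and continues, for $0\le j<k_*$, with
\[
g_j^+=(g_j-\tfrac12)_+,\qquad g_j^-=(\tfrac12-g_j)_+,\qquad g_{j+1}=(1-4g_j^+-4g_j^-)_+ .
\]
Place $g_j$ at level $2j+1$ and $g_j^\pm$ at level $2j+2$. Our network consists of $p$ disjoint chains. Its vector $u(\chi)$ is affine in the $p$ inputs $\chi\in[0,1]^p$. Each $u(\chi)$ is $(4,1/100)$-admissible, since all perturbed activations lie in $[0,1.01]$. Apply Theorem~\ref{thm:univ}, and let $\mathcal Y=\{y(u(\chi)):\chi\in[0,1]^p\}$.

\emph{Step 1: all sign patterns occur.} Assign a sign $\sigma_j$ to each $g_j$, $j<k_*$, in each chain. Consider one chain, with bias perturbations $\zeta_j,\zeta_j^\pm\in[-0.01,0.01]$. Starting from $g_{k_*}=1/2$, define backwards
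\[
g_j=\frac12+\sigma_j\left(\frac{1+\zeta_{j+1}-g_{j+1}}4-\zeta_j^{\sigma_j}\right).
\]
If $g_{j+1}\in[1/5,4/5]$, then the bracket lies in $[1/30,3/10]$, so $g_j\in[1/5,4/5]$ too. These numbers solve the perturbed equations of the chain, with
\[
g_j^{\sigma_j}=(1+\zeta_{j+1}-g_{j+1})/4,\qquad g_j^{-\sigma_j}=0,
\]
and with input $g_0-\zeta_0\in[0,1]$.

Doing this in every chain defines a continuous map $\Theta_\sigma$ from perturbations to $[0,1]^p$. By Brouwer's theorem, $\chi\mapsto\Theta_\sigma(\zeta(u(\chi)))$ has a fixed point. At that point, if $i$ is the index of a neuron $g_j$ with $j<k_*$, Theorem~\ref{thm:univ}(iii) gives
\begin{equation}\label{eq:margin}
\sigma_j\big(x_i^*-a^{2j+1}/2\big)\ge a^{2j+1}/30>N^{-8(j+1)} .
\end{equation}

\emph{Step 2: a scheme realizes few patterns.} Let
\[
k=\min\{k_*,\lfloor\log(1/\varepsilon)/(8\log N)\rfloor\},
\]
with $k=k_*$ if $\varepsilon=0$. Add one round to the scheme that compares $\hat x_i$ with $a^{2j+1}/2$ for each of the $pk$ neurons $g_j$ with $j<k$. This requires the signs of $2pk\le N$ numerators and denominators, of degree at most $D$. By \eqref{eq:margin} and $\varepsilon$-accuracy, all $2^{pk}$ outcomes occur. So at least $2^{pk}$ leaves of the extended tree are reached.

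After the substitution $y=y(u(\chi))$, every test is a polynomial of degree at most $D$ in the $p+R\le2p$ variables $(\chi,\tau)$. By Lemma~\ref{lem:warren}, each node has at most $(8eDw)^{2p}$ reachable children. Therefore $k\le2(K+1)\log_2(8eDw)$. This gives $k+1\le CK\log(wD)$, which is \eqref{eq:lower}.
\end{proof}

To see what the theorem covers, let $M=O(s\log N)$ and $\log N=s^{o(1)}$, so that $Q=s^{1/3-o(1)}$.
\begin{itemize}
\item An explicit Runge--Kutta or multistep discretization of \eqref{eq:cappa}, with $K$ evaluations of the vector field and any step-size rule, has $R,D=O(K)$. Taking $R=\lceil s^{1/6}\rceil$ shows that exact convergence requires $K\ge s^{1/6-o(1)}$.
\item Suppose that each iteration acts on a state of polynomial size, using polynomially many sign tests and a rational map, all of polynomial degree. This allows sorting and the solution of linear systems, so it covers Newton, active-set and interior-point steps with rational update rules. Then $R=0$ and $D\le N^{O(K)}$. Exact convergence again requires $K\ge s^{1/6-o(1)}$. Below that threshold, the worst-case error is at least $\exp(-O(K^2\log^2N))$. In particular, convergence is not uniformly quadratic.
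\item If such an iteration may also use $O(1)$ arbitrary scalars, such as the results of exact line searches, then exact convergence requires $K\ge s^{1/9-o(1)}$.
\end{itemize}
On the same instances, CAPPA finishes by time $t_*$, whatever the dimension. An implicit step is covered through the iterations used to solve it.

\begin{Remark}
Over the class of all RIP matrices, $Q$ can be replaced by $s$ in Theorem~\ref{thm:lower}, for large $N$. Take $\Phi=\operatorname{diag}(G^{1/2},\Phi')$, where $\Phi'$ has $\delta_{2s}\le1/3$ and $n\le s$. Then \eqref{eq:H} holds with $T=\emptyset$, $\omega=1$ and $\Xi=0$, and the rest of the argument is unchanged.
\end{Remark}

\subsection{Digital arithmetic}
Definition~\ref{def:scheme} does not include access to the bits of $y$, or entrywise fractional powers and exponentials. The next result applies to every finite-precision implementation, under a standard complexity assumption.

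\begin{Theorem}\label{thm:P}
Let $\Phi$ be a Gaussian matrix satisfying \eqref{eq:regime}.
\begin{itemize}
\item[(i)] Fix a circuit of two-input NOR gates with $n$ nodes, $12\le n\le c_0Q$. With probability at least $1-3/N$, there is an affine map from its input bits to measurements $y$ such that $x^*(y)$ is unique and $s$-sparse, and, for $i\in[n]$, $x_i^*(y)\ne0$ exactly when node $i$ has value $1$.
\item[(ii)] Let $M$ and $s$ depend on $N$, with $Q\ge N^\gamma$ for a fixed $\gamma>0$. Suppose that, for all large $N$, with probability at least $1/2$ over $\Phi$, there is a Boolean circuit of size $N^{O(1)}$ and depth $(\log N)^{O(1)}$ with the following property. Given $y\in[-N,N]^M$ with $N$ fractional bits, it returns $x^*(y)$ to accuracy $2^{-N}$ whenever that solution is unique and $s$-sparse. Then $\mathrm P$ is contained in non-uniform $\mathrm{NC}$.
\end{itemize}
\end{Theorem}

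\begin{proof}
(i) Represent an input bit $\beta_i$ by $h_i=(2\beta_i-1)_+$. Represent a gate with inputs $j,l$ by $h_i=(1-2h_j-2h_l)_+$. Perturb the biases by at most $0.01$. By induction, $h_i=0$ at nodes of value $0$, and $h_i\in[0.99,1.01]$ at nodes of value $1$. All Boolean inputs are thus $(4,1/100)$-admissible, and Theorem~\ref{thm:univ} applies.

(ii) A language in $\mathrm P$ has NOR circuits of polynomial size $n\ge12$. Choose $N$ polynomial in $n$ with $n\le c_0Q$. Since $1/2>3/N$, some $\Phi$ satisfies both (i) and the hypothesis of (ii). Fix it.

Round the coefficients of the affine map in (i) to $N$ fractional bits. The rounded map is an iterated addition, so it has polynomial size and logarithmic depth. It changes $y$ by at most $N^22^{-N}$. By Lemma~\ref{lem:local}(ii), the solution remains unique and $s$-sparse, and it moves by at most $2N^22^{-N}$.

Before rounding, the coordinate of the output node is either $0$ or at least $0.99N^{-4n}$. Since $n\le N^{1/3}$, this gap is far larger than the total error. The assumed solver, followed by one comparison, therefore evaluates the circuit in polynomial size and polylogarithmic depth.
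\end{proof}

Applying (i) to a universal circuit \cite{valiant} shows that one typical $\Phi$ evaluates all circuits of size at most $cQ/\log N$. The circuit and its input are both encoded in $y$.

\section{Conclusion and Future Work}
We showed that \eqref{eq:P}, with a typical Gaussian matrix and a sparse solution, simulates deep networks and Boolean circuits. CAPPA solves the resulting instances in constant time. Exact discrete-time schemes need polynomially many iterations, whatever preprocessing of the matrix they use.

The results have definite limits. The matrix is typical, but the measurements are chosen adversarially. The deep neurons have exponentially small amplitudes, so the lower bounds concern high accuracy, and they do not suggest that a physical circuit could exploit the constant settling time. Our constants are too large to say anything about small problems. Iteration counts polynomial in $s$ are not excluded. Finally, we do not know whether the exponent $1/3$ in $Q$ is optimal for Gaussian matrices, or whether Theorem~\ref{thm:univ} holds for partial Fourier matrices.

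\appendices
\section{Proof of Theorem~\ref{thm:steer}}\label{app}
\begin{proof}
Let $v_1,\dots,v_m$ be independent standard Gaussian vectors. Let $P_k$ be the projector onto the span of the first $k$, and put $J=U\tr P_mU$. Let $\Omega$ be the set of linearly independent $m$-tuples for which $\|J-J^*\|<\xi$. It is open and invariant under permutations. On $\Omega$,
\begin{equation}\label{eq:window}
\mu(1-6/n)I\preceq J\preceq\bar\mu I,\qquad\bar\mu=\mu(1-2/n).
\end{equation}
The heart of the proof is the almost sure bound
\begin{equation}\label{eq:key}
\Pr(\Omega\mid v_1,\dots,v_k)\le e^{77k}\Pr(\Omega),\qquad1\le k\le m .
\end{equation}

\emph{Step 1: the law of $J$.} We use Lebesgue measure on the $d=n(n+1)/2$ upper triangular entries. A spectral-norm ball of radius $\varrho$ has volume at least $(2\varrho/n)^d$. By rotation invariance, $J$ has the matrix beta distribution \cite[Sec.~3.3]{muirhead}. Its density on $0\prec J\prec I$ is
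\[
f_{m,M}(J)=\frac{\Gamma_n(M/2)}{\Gamma_n(m/2)\,\Gamma_n((M-m)/2)}\,(\det J)^{b_1}\det(I-J)^{b_2}.
\]
Here $b_1=(m-n-1)/2$ and $b_2=(M-m-n-1)/2$, and $\Gamma_n(x)$ is proportional to $\prod_{i=0}^{n-1}\Gamma(x-i/2)$. The density is maximal at $\psi I$, where $\psi=b_1/(b_1+b_2)$.

Since $b_1,b_2\ge1$, both $\psi$ and $1-\psi$ are at least $1/M$. On the ball of radius $M^{-3}$ around $\psi I$, the density is therefore at least $(1-M^{-2})^{nM/2}\ge1/2$ times its maximum. Integrating over that ball gives $\max f_{m,M}\le M^{4d}$. The same argument applies with $m$ and $M$ reduced by $k\le m/2$, so
\begin{equation}\label{eq:sup}
\max f_{m-k,M-k}\le M^{4d},\qquad0\le k\le m/2 .
\end{equation}

The support has volume at most $2^d$, so $\max f_{m,M}\ge2^{-d}$. Let $J$ satisfy \eqref{eq:window}, with eigenvalues $j_1,\dots,j_n$. We have $\mu(1-1/n)\le\psi\le\mu$. Thus $|j_i-\psi|\le6\mu/n$ and $j_i(1-j_i)\ge\mu/4$. Bounding the binary relative entropy by the $\chi^2$ divergence gives
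\[
\log\frac{f_{m,M}(\psi I)}{f_{m,M}(J)}\le(b_1+b_2)\sum_{i=1}^n\frac{(j_i-\psi)^2}{j_i(1-j_i)}\le\frac{72m}n .
\]
Together with \eqref{eq:m} and $n\ge12$, this yields
\begin{equation}\label{eq:inf}
f_{m,M}(J)\ge2^{-d}e^{-72m/n},\qquad\Pr(\Omega)\ge(\xi/n)^de^{-72m/n}\ge e^{-7m}.
\end{equation}
The second bound already proves \eqref{eq:key} for $k>m/2$.

\emph{Step 2: conditioning on $k\le m/2$ vectors.} Fix $v_1,\dots,v_k$ and put $Y=U\tr P_kU$. Almost surely $Y\prec I$. The matrix $(I-P_k)U(I-Y)^{-1/2}$ has orthonormal columns in the range of $I-P_k$. The projections of the remaining vectors to that space are independent and Gaussian. Hence
\[
J=Y+(I-Y)^{1/2}J'(I-Y)^{1/2},
\]
where $J'$ has density $f_{m-k,M-k}$. The Jacobian of $J'\mapsto J$ is $\det(I-Y)^{(n+1)/2}$. So the conditional density of $J$ is
\[
f(J\mid Y)=\det(I-Y)^{-(n+1)/2}f_{m-k,M-k}(J'),
\]
and it vanishes unless $Y\prec J$. It suffices to bound $f(J\mid Y)/f_{m,M}(J)$ when $Y\prec J$ and \eqref{eq:window} holds.

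Suppose first that $m/n<k\le m/2$. Since $Y\prec I/2$, \eqref{eq:sup} and \eqref{eq:inf} bound the ratio by $4^dM^{4d}e^{72m/n}$. By \eqref{eq:m}, this is at most $e^{77m/n}\le e^{77k}$.

Suppose next that $k\le m/n$. Substituting the densities gives
\begin{equation}\label{eq:ratio}
\frac{f(J\mid Y)}{f_{m,M}(J)}
=\frac{\Gamma_n(\frac m2)\Gamma_n(\frac{M-k}2)}{\Gamma_n(\frac{m-k}2)\Gamma_n(\frac M2)}
\cdot(\det J)^{-k/2}\cdot
\frac{\det(I-J^{-1}Y)^{(m-k-n-1)/2}}{\det(I-Y)^{(M-k-n-1)/2}} .
\end{equation}
We bound the three factors in turn. Log-convexity gives $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$. Since $M\ge2m$, the first factor is at most
\[
\prod_{l=0}^{k-1}\prod_{i=0}^{n-1}\left(\frac{m-l-i-1}{M-l-i-2}\right)^{1/2}\le\mu^{nk/2}.
\]
By \eqref{eq:window}, the second factor is at most $\mu^{-nk/2}(1-6/n)^{-nk/2}\le\mu^{-nk/2}e^{6k}$.

For the third factor, we have $I\succ Y^{1/2}J^{-1}Y^{1/2}\succeq Y/\bar\mu$. Bernoulli's inequality then gives
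\[
\det(I-J^{-1}Y)\le\det(I-Y/\bar\mu)\le\det(I-Y)^{1/\bar\mu}.
\]
Moreover, $m-k-n-1\ge m-2m/n=\bar\mu M$. So the third factor is at most $1$, and \eqref{eq:ratio} is at most $e^{6k}$. This proves \eqref{eq:key}.

\emph{Step 3: applying the spread lemma.} Partition $\R^M$ into $Z$ boxes of equal Gaussian measure, using dyadic quantiles in each coordinate. Let $\mathcal F$ be the family of $m$-element sets of boxes whose product lies in $\Omega$. The set $\Omega$ is open, and each of its tuples has distinct components. Hence these products exhaust $\Omega$ as the partition is refined. For large $Z$,
\[
m!\,|\mathcal F|\,Z^{-m}\ge\tfrac12\Pr(\Omega)>0 .
\]
Fix $k\ge1$ distinct boxes, and let $\mathcal F'$ consist of the members of $\mathcal F$ that contain them. Placing $v_1,\dots,v_k$ in these boxes and using \eqref{eq:key}, we get
\[
(m-k)!\,|\mathcal F'|\,Z^{-m}\le Z^{-k}e^{77k}\Pr(\Omega).
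\]
Therefore $|\mathcal F'|\le\rho^k|\mathcal F|$ with $\rho=2e^{77}m/Z$.

Let $\Lambda=4C_{\rm sp}e^{77}m\log m$, and take $Z\ge\Lambda$. Draw a Poisson number of Gaussian vectors, with mean $\Lambda$. The boxes are hit independently, each with probability
\[
1-e^{-\Lambda/Z}\ge\Lambda/(2Z)=C_{\rm sp}\rho\log m .
\]
By Lemma~\ref{lem:spread}, the sample contains a tuple in $\Omega$ with probability at least $1/2$. By Markov's inequality, the sample has more than $4\Lambda$ points with probability at most $1/4$. Hence $\lceil4\Lambda\rceil$ independent Gaussian vectors contain a tuple in $\Omega$ with probability at least $1/4$. This proves the theorem for a suitable $C_1$.
\end{proof}

\end{document}
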